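\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\begin{document}

\title{Excess Waiting Time in the $M/G/1$ Queue with Sleep Mode:\\
Sharp Moment Bounds via Workload Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the first-come-first-served $M/G/1$ queue with repeated
inhomogeneous vacations, a vacation trigger time and a warm-up period $T_w$,
which models a mobile device in power save mode. Azad bounded the probability
that the waiting time $W$ exceeds a deadline $w$ by $\E[W]/w$ and by
$\E[W^2]/w^2$. We determine how far these bounds can be improved. When
$w\ge\E[W]+T_w$, the denominator of the first can be raised to
$w+\sqrt{w^2-T_w^2}$. When $w>T_w$, the denominator of the second can be raised
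to $b^2$, where $b$ is the largest root of $2b^3-3wb^2+T_w^3=0$. Both results
hold for every stable load, service distribution, trigger time and sequence of
vacations, and constant sleep windows show that neither can be improved.
Without warm-up, the factors gained are $1/2$ and $4/9$. These are the constants
of Gauss's inequalities for decreasing densities, although the density of $W$
need not decrease. Still without warm-up, the factor $1/2$ fails just below
$w=\E[W]$, and the best factor valid for all deadlines is an explicit constant
close to $0.5061$. The main tool is that the square root of the mean excess of
the $M/G/1$ workload over a level is convex in that level.
\end{abstract}

\begin{IEEEkeywords}
$M/G/1$ queue with repeated vacations, power save mode, excess waiting time,
Gauss inequality.
\end{IEEEkeywords}

\section{Introduction}
\label{s:intro}

A mobile device saves energy by switching its radio off, and the packets that
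arrive in the meantime are delayed. For voice and video, the relevant cost is
the fraction of packets that miss a deadline. Sleep parameters, however, are
commonly tuned against a moment of the delay, which is much easier to compute.
One would like to know what a guarantee on a moment implies for the deadline.

Alouf, Altman and Azad~\cite{AAA} modeled the sleep mode of IEEE 802.16e as an
$M/G/1$ queue whose successive vacations have different distributions.
Azad~\cite{Azad} added a vacation trigger time and studied the waiting time $W$
through the stochastic decomposition of Fuhrmann and Cooper~\cite{FC}. For a
deadline $w$, Sect.~III-H of~\cite{Azad} proposes the Markov bounds
\begin{equation}
\P(W>w)\le M_1:=\frac{\E[W]}{w},\qquad
\P(W>w)\le M_2:=\frac{\E[W^2]}{w^2},
\label{e:markov}
\end{equation}
and leaves the question of a tight bound aside.

Tail bounds for queues without vacations have a long history. The exponential
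bounds of Kingman~\cite{Kingman} and Ross~\cite{Ross}, and recent refinements
such as~\cite{CMR}, require the transform of a light-tailed service time. In
risk theory, the Schmitter problem~\cite{BGT,Kaas,Hurlimann} asks for the
largest ruin probability, which is an $M/G/1$ tail, given the load and the mean,
variance and range of the service time. The $GI/G/1$ waiting time is new worse
than used~\cite{Kollerstrom,Brown}. This replaces $M_1$ by $M_1/(1+M_1)$, a
relative gain that vanishes as the deadline grows. None of these results covers
vacations or warm-up.

The closest results in form are the inequalities of Gauss and Winckler;
see~\cite{DJ}. If $Z\ge0$ has a decreasing density, apart from an atom at zero,
then
\begin{equation}
\P(Z>w)\le\Big(\frac{p}{p+1}\Big)^p\,\frac{\E[Z^p]}{w^p},\qquad p>0.
\label{e:gauss}
\end{equation}
Our waiting times do not satisfy this hypothesis. With constant vacations of
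length $a$, and no trigger time or warm-up, the density of $W$ \emph{increases}
on $[0,a]$. We shall see that~\eqref{e:gauss} can in fact be false for $W$ when
$p=1$. Sharp Chebyshev inequalities are also known for log-concave distribution
functions~\cite{GZ}. That class contains almost deterministic laws, so it yields
no constant-factor gain in~\eqref{e:markov}.

In this paper we find the sharp form of both bounds in~\eqref{e:markov}. Let
$T_w<w$ be the warm-up duration, and define $b_1$ and $b_2$ by
\begin{equation}
b_1=w+\sqrt{w^2-T_w^2},\qquad
2b_2^3-3wb_2^2+T_w^3=0,\quad w<b_2\le\tfrac32w .
\label{e:b}
\end{equation}
The cubic is negative at $w$, increasing beyond $w$ and nonnegative at $3w/2$,
so $b_2$ is well defined. We prove that
\[
\P(W>w)\le\frac{\E[W]}{b_1}\quad\text{if } w\ge\E[W]+T_w,
\qquad\qquad
\P(W>w)\le\frac{\E[W^2]}{b_2^2}\quad\text{if } w>T_w,
\]
and that, for each $w$ and $T_w$, neither $b_1$ nor $b_2$ can be increased. When
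$T_w=0$ we also prove~\eqref{e:gauss} for $W$ and all $p\ge2$, and we find the
best constant for $p=1$. We are not aware of earlier bounds of this kind for
queues with vacations.

The decomposition that we use is classical, and so is the idea of reducing a
moment inequality to uniform distributions~\cite{DJ}. What replaces the missing
monotonicity of the density is a convexity property of the $M/G/1$ workload,
Lemma~\ref{l:convex} below.

Section~\ref{s:model} sets out the model, and Sect.~\ref{s:ana} proves the
bounds. Section~\ref{s:app} constructs power saving scenarios that approach
them. Section~\ref{s:res} gives numerical values, and Sect.~\ref{s:conc}
lists what remains open. One computation is deferred to the appendix.

\section{System Model and Notation}
\label{s:model}

\begin{table}[t]
\centering
\caption{Main notation}
\begin{tabular}{ll}
\hline
{\it Symbol} & {\it Meaning}\\
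\hline\hline
$\lambda,\ \sigma,\ \rho$ & Arrival rate, service time, load $\lambda\E[\sigma]$\\
$T_t,\ L$ & Trigger time, probability $e^{-\lambda T_t}$ that it expires\\
$V_i,\ \zeta$ & Length of the $i$th vacation, number of vacations in a cycle\\
$\tau=T_w$ & Warm-up duration\\
$W,\ w$ & Stationary waiting time, deadline\\
$X,\ \mu$ & Stationary workload without vacations, and its mean\\
$\psi(x),\ \Pi(x),\ g(x)$ & $\P(X>x)$, \ $\E[(X-x)^+]$, \ $\sqrt{\Pi(x)}$\\
$U$ & Uniform variable on $[0,1]$, independent of $X$\\
\hline
\end{tabular}
\end{table}

We use the model of~\cite{Azad}. Packets arrive according to a Poisson process
of rate $\lambda$ and are served in order of arrival. Their service times are
independent copies of $\sigma>0$, and $\rho<1$. A cycle starts when the system
empties, and proceeds as follows.
\begin{enumerate}
\item The server stays awake for a trigger time $T_t\in[0,\infty]$. An arrival
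during this time starts an ordinary busy period, which completes the cycle.
\item Otherwise the server takes vacations $V_1,V_2,\ldots,V_\zeta$, where
$V_\zeta$ is the first one during which a packet arrives.
\item It then warms up for a fixed time $\tau=T_w\ge0$ and serves until the
system is empty.
\end{enumerate}
The sequence $(V_i)$ is drawn afresh in each cycle, independently of arrivals
and services. Its terms are positive with $\sum_iV_i=\infty$. They may have
arbitrary distributions and may even be dependent. We set $\zeta=0$ when no
vacation is taken, and assume that cycles have finite mean. The waiting time $W$
excludes the packet's own service. We assume $\E[\sigma^2]<\infty$, since
otherwise $\E[W]=\infty$ and there is nothing to prove.

The vacations enter the analysis only through the measure
$\nu(da)=\sum_{i\ge1}\P(\zeta\ge i,\ V_i\in da)$. A vacation of length $a$ is the
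last one with probability $1-e^{-\lambda a}$, so
\begin{equation}
L=\P(\zeta\ge1)=\int(1-e^{-\lambda a})\,\nu(da).
\label{e:L}
\end{equation}
We use $\Pi$ on the whole line. Thus $\Pi(x)=\mu-x$ for $x\le0$, and
\begin{equation}
a\,\P(X+aU>x)=\Pi(x-a)-\Pi(x),\qquad a>0.
\label{e:tail}
\end{equation}

\section{Analysis}
\label{s:ana}

We first write $W$ as a mixture of simple components and establish two
properties of these components. The bounds follow.

\subsection{The Workload Decomposition}

The next lemma is an instance of the decomposition principle of~\cite{FC,BG}. We
include the proof because we need the exact weights, and because
formula~\eqref{e:occ} is used again.

\begin{lemma}
\label{l:dec}
$W$ has the law of $X+Y$, where $Y$ is independent of $X$ and, for $h\ge0$,
\begin{equation}
C\,\E[h(Y)]=\frac{1-L}{\lambda}\,h(0)+L\tau\,\E[h(\tau U)]
+\int a\,\E[h(\tau+aU)]\,\nu(da).
\label{e:Y}
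\end{equation}
Here $C=(1-L)/\lambda+L\tau+\int a\,\nu(da)$.
\end{lemma}

\begin{IEEEproof}
Let $A_h(z)$ be the expected integral of $h$ along the ordinary $M/G/1$ workload
process, started at $z$ and stopped at zero. The renewal reward theorem gives
\begin{equation}
\E[h(X)]=(1-\rho)\big(h(0)+\lambda\E[A_h(\sigma)]\big).
\label{e:reward}
\end{equation}
Give later arrivals preemptive priority over the initial work $z$, which does
not change the workload. The initial work descends through the levels
$v\in[0,z]$ at unit speed, and is interrupted at rate $\lambda$ by ordinary busy
periods that sit on top of the current level. Applying~\eqref{e:reward} to
$h(v+\cdot)$, we get
\begin{equation}
(1-\rho)A_h(z)=\int_0^z\E[h(X+v)]\,dv.
\label{e:occ}
\end{equation}

Now consider the virtual waiting time in the queue with vacations. We compute
$1-\rho$ times the expected integral of $h$ along it over one cycle. It stays at
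zero for a mean time $(1-L)/\lambda$, and with probability $1-L$ an ordinary
busy period follows. By~\eqref{e:reward}, these two parts contribute
$(1-L)\E[h(X)]/\lambda$.

When a vacation of length $a$ starts, the virtual waiting time jumps to
$\tau+a$, and it moves as an ordinary workload until it reaches $\tau$.
By~\eqref{e:occ}, this contributes $\int_\tau^{\tau+a}\E[h(X+v)]\,dv$. If no
packet has arrived, the next vacation starts. Otherwise the process continues
from $\tau$ down to zero and contributes $\int_0^\tau\E[h(X+v)]\,dv$. This last
descent occurs in a cycle with probability $L$. Adding the contributions and
normalizing gives the time-average law, which Poisson arrivals
see~\cite{Wolff}.
\end{IEEEproof}

\begin{remark}
In~\cite{Azad}, the numbers of arrivals in the idle and warm-up periods are
treated as independent. When $0<T_t<\infty$ and $T_w>0$, both depend on whether
the trigger time expires. In that case the moments of $W$ should be computed
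from Lemma~\ref{l:dec}.
\end{remark}

\subsection{The Excess Workload}

We recall some classical facts~\cite{Asmussen}. The Pollaczek--Khinchine formula
gives
\begin{equation}
\psi(0)=\rho,\qquad \mu=\frac{\lambda\E[\sigma^2]}{2(1-\rho)},\qquad
\Var X=\mu^2+\frac{\lambda\E[\sigma^3]}{3(1-\rho)}\ge\mu^2 .
\label{e:PK}
\end{equation}
Also, $X$ is distributed as the supremum of a L\'evy process. The strong Markov
property then yields $\psi(x+y)\ge\psi(x)\psi(y)$ for $x,y\ge0$; see
also~\cite{Kollerstrom,Brown}. Integrating over $y$, and then using
$\Pi'=-\psi$, we obtain
\begin{equation}
\Pi(x)\ge\mu\,\psi(x),\qquad \Pi(x)\ge\mu\,e^{-x/\mu},\qquad x\ge0.
\label{e:nwu}
\end{equation}
The following property is our main tool.

\begin{lemma}
\label{l:convex}
The function $g=\sqrt\Pi$ is convex on $[0,\infty)$.
\end{lemma}

\begin{IEEEproof}
Fix $x\ge0$. Let $r>0$ be $\lambda$ times the probability that the workload
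exceeds $x$ during an ordinary busy period. Let $O>0$ have the law of the
overshoot when it first does so, and take $O$ independent of $X$. If $h$
vanishes on $[0,x]$, then \eqref{e:reward}, the strong Markov property
and~\eqref{e:occ} give
\begin{equation}
\E[h(X)]=(1-\rho)\,r\,\E[A_h(x+O)]=r\,\E\Big[\int_X^{X+x+O}h(y)\,dy\Big].
\label{e:level}
\end{equation}
Hence $X$ has the density $r\,\P(X\le y<X+x+O)$ at $y>x$. The case $x=0$ shows
that $X$ has a bounded right-continuous density $f$ on $(0,\infty)$. For general
$x$, both expressions for the density are right-continuous, so letting
$y\downarrow x$ gives
\begin{equation}
f(x)=r\,(1-\psi(x)).
\label{e:f}
\end{equation}
This is Tak\'acs's formula for the maximum workload in a busy
period~\cite{Takacs}.

Put $D=O+\min(X,x)$. The part of the interval $[X,X+x+O]$ above $x$ has length
$D$ and starts at height $(X-x)^+$ above $x$. Take $h(y)=\mathbf 1\{y>x\}$ and
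then $h(y)=(y-x)^+$ in~\eqref{e:level}. Since $D=O+x$ on $\{X>x\}$, we find
\[
\psi(x)=r\,\E[D],\qquad
2\Pi(x)=r\,\E[D^2]+2r\,(\E[O]+x)\,\Pi(x).
\]
All terms are finite because $\Pi(x)\le\mu$. Now $\E[D^2]\ge\E[D]^2$ and
$\E[O]+x\ge\E[D]$. Therefore
\[
2\Pi(x)\ge\psi(x)^2/r+2\psi(x)\Pi(x),
\]
which by~\eqref{e:f} reads $2f(x)\Pi(x)\ge\psi(x)^2$. Finally, $g'=-\psi/(2g)$
is locally Lipschitz, and $g''=(2f\Pi-\psi^2)/(4g^3)\ge0$ almost everywhere.
\end{IEEEproof}

\subsection{Short Vacations}

A component whose vacation does not exceed the level of interest can be replaced
by a uniform law with an atom at zero.

\begin{lemma}
\label{l:short}
Let $x>0$, $0\le a\le x$ and $Z=X+aU$. There is a variable $\hat Z$, whose law
is a mixture of an atom at zero and a uniform law on an interval $[0,z]$, such
that
\[
\P(\hat Z>x)=\P(Z>x)\qquad\text{and}\qquad
\E[\varphi(\hat Z)]\le\E[\varphi(Z)]
\]
for every nondecreasing convex function $\varphi$ on $[0,\infty)$.
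\end{lemma}

\begin{IEEEproof}
Let $G(s)=\E[(Z-s)^+]^{1/2}=\E[g(s-aU)^2]^{1/2}$. By Lemma~\ref{l:convex} and
Minkowski's inequality, $G$ is convex on $[a,\infty)$. Let $H$ be its tangent at
$x$, put $q=\P(Z>x)>0$, and define
\[
\ell(s)=-\frac{d}{ds}\big(H(s)^+\big)^2
=\Big(q-\frac{q^2}{2G(x)^2}\,(s-x)\Big)^+ .
\]
Convexity gives $G(s)^2\ge\int_s^\infty\ell$ for $s\ge a$. It also gives
\[
\P(Z>a)=2G(a)|G'(a)|\ge2H(a)|G'(x)|=\ell(a).
\]

We check that $\ell(0)\le1$. Put $t=x/\mu$. By~\eqref{e:nwu}, we have
$G(x)^2\ge\mu q$. By~\eqref{e:tail} and~\eqref{e:nwu}, we have
$q\le\P(X+xU>x)\le(1-e^{-t})/t$. Thus
\[
\ell(0)\le q\,(1+t/2)\le(1-e^{-t})(1+t/2)/t\le1,
\]
where the last inequality is equivalent to $\tanh(t/2)\le t/2$. We may therefore
define $\hat Z\ge0$ by $\P(\hat Z>s)=\ell(s)$ for $s\ge0$. It has the required
form, and $\ell(x)=q$.

If $a>0$, then $Z$ has the nondecreasing density $\P(X\le s)/a$ on $[0,a]$. Its
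tail is concave there and is at least $\ell$ at both ends, while $\ell$ is
affine there. So the tail is at least $\ell$ on all of $[0,a]$. It follows that
$\E[(Z-s)^+]\ge\E[(\hat Z-s)^+]$ for every $s\ge0$. This proves the lemma, since
$\varphi-\varphi(0)$ is a positive mixture of the functions $(\cdot-s)^+$.
\end{IEEEproof}

\subsection{The First Moment Bound}

\begin{theorem}
\label{t:one}
If $w\ge\E[W]+T_w$, then
\[
\P(W>w)\le\frac{\E[W]}{w+\sqrt{w^2-T_w^2}} .
\]
\end{theorem}

A single component of~\eqref{e:Y} may violate this inequality. We bound all
components by one affine function of their mean, and use the hypothesis only
after averaging.

\begin{IEEEproof}
Choose the time unit so that $w-\tau=1$, and write $b=b_1$. Then
$\mu\le\E[W]\le1$ and $b\le2w$. The equation $b^2-2wb+\tau^2=0$ becomes
\begin{equation}
(1-\tau/b)^2=2/b.
\label{e:b1}
\end{equation}
Put $v=g(0)=\sqrt\mu$, $u=g(1)$ and $d=v-u$. The function
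$t\mapsto2t(u-t\tau)$ attains its maximum over $[0,d]$ at
$\eta=\min\{d,u/(2\tau)\}$, where $\eta=d$ if $\tau=0$. Define
\[
c=2\eta(u-\eta\tau),\qquad \gamma=2\eta(2d-\eta).
\]
Since $(d-\eta)(u-2\eta\tau)=0$, we have
\begin{equation}
c+\gamma\tau=2ud,\qquad \gamma\ge2\eta^2 .
\label{e:cg}
\end{equation}

\emph{Step 1: the affine function.}
We claim that there is $\xi\ge0$ with
\[
\mu-2wc=\xi^2,\qquad 2w\gamma\le(v+\xi)^2 .
\]
If $\eta=d$, then $u-d\tau=v-wd$, so $\xi=|v-2wd|$ and
$2w\gamma=4wd^2\le(2wd)^2\le(v+\xi)^2$. If $u=2\eta\tau$, then
$\mu-2wc=d^2+4\eta\tau(d-\eta)$, so $\xi\ge d$ and
\[
2w\gamma=4(\eta+\eta\tau)(2d-\eta)\le(2d+\eta\tau)^2\le(v+\xi)^2 .
\]
This proves the claim. It follows that $c\le\mu/(2w)\le\mu/b$, and that
\[
2w\,\big(c+\gamma(1-\mu)\big)\le v^2-\xi^2+(v+\xi)^2(1-v^2)
=1-\big(1-v(v+\xi)\big)^2\le1 .
\]
When $\mu<1$, define $\beta$ by $c+\beta(1-\mu)=1/b$. The last two inequalities
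give
\begin{equation}
\beta\ge1/b,\qquad\beta\ge\gamma .
\label{e:beta}
\end{equation}
We will show that each component $Y_0\in\{0,\ \tau U,\ \tau+aU\}$ satisfies
\begin{equation}
\P(X+Y_0>w)\le c+\beta\,\E[Y_0].
\label{e:line}
\end{equation}

\emph{Step 2: the trigger and warm-up components.}
Let $t=(u-g(w))/\tau$, or $t=-g'(1)$ if $\tau=0$. Lemma~\ref{l:convex} gives
$0\le-g'(w)\le t\le d$. Hence
\[
\psi(w)=-2g(w)g'(w)\le2t(u-t\tau)\le c .
\]
This is~\eqref{e:line} for $Y_0=0$. It also settles the case $\mu=1$, in which
$Y=0$ and $\P(W>w)\le c\le\mu/b$. Assume $\mu<1$ from now on. For $\tau>0$,
equations \eqref{e:tail}, \eqref{e:cg} and~\eqref{e:beta} give
\[
\P(X+\tau U>w)=t(u-t\tau)+tu\le\frac c2+ud=c+\frac{\gamma\tau}2
\le c+\frac{\beta\tau}2 .
\]

\emph{Step 3: the vacation components.}
Let $P(a)=\P(X+aU>1)$. We need $P(a)\le c+\beta\tau+\beta a/2$. For $a\ge1$ we
have $P(a)=1-k/a$, where $k=1-\mu+u^2$. Since
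$k/a+\beta a/2\ge\sqrt{2\beta k}$ and $\beta\ge1/b$, it suffices to prove that
$(1-\tau/b-c)^2\le2\beta k$. By~\eqref{e:b1} and the definition of $\beta$,
\[
2\beta k-(1-\tau/b-c)^2=2\beta u^2-2c\tau/b-c^2 .
\]
This is nonnegative, because
\[
u^2\ge(u-\eta\tau)^2+c\tau,\qquad
2c\tau/b\le2\beta c\tau,\qquad
c^2=4\eta^2(u-\eta\tau)^2\le2\beta(u-\eta\tau)^2 .
\]

For $0<a\le1$, Lemma~\ref{l:convex} gives $g(1-a)\le u+ad$, so that
$P(a)\le2ud+ad^2$. This affine function of $a$ is at most $c+\beta\tau$ at
$a=0$, by~\eqref{e:cg}. At $a=1$ it equals $P(1)$, which we have just bounded.
So~\eqref{e:line} holds for all $a$.

Averaging~\eqref{e:line} with the weights of Lemma~\ref{l:dec}, we conclude that
\[
\P(W>w)\le c+\beta\,(\E[W]-\mu)=\frac1b-\beta\,(1-\E[W])\le\frac{\E[W]}{b}.
\]
\end{IEEEproof}

\subsection{The Second Moment Bound}

\begin{theorem}
\label{t:two}
For every $w>T_w$ we have $\P(W>w)\le\E[W^2]/b_2^2$, with $b_2$ as
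in~\eqref{e:b}.
\end{theorem}

Here no condition is placed on $\E[W]$. The proof uses~\eqref{e:L} to pair each
vacation with the warm-up period that it may cause.

\begin{IEEEproof}
We may assume $\E[W^2]<\infty$. Again let $w-\tau=1$, and now write $b=b_2$.
By~\eqref{e:b},
\begin{equation}
z^3-\tau^3-3b^2(z-w)=(z-b)^2(z+2b)\ge0,\qquad z\ge0 .
\label{e:cubic}
\end{equation}
Define $\Delta(Z)=\E[Z^2]-b^2\,\P(Z>w)$, which is linear in the law of $Z$.
By~\eqref{e:cubic}, $\Delta$ is nonnegative on every uniform law on $[0,z]$ or on
$[\tau,z]$. It is also nonnegative on the constants $0$ and $\tau$. Apply
Lemma~\ref{l:short} with $x=w$ and $\varphi(s)=s^2$, and then with $x=1$ and
$\varphi(s)=(\tau+s)^2$. This gives
\begin{equation}
\Delta(X)\ge0,\qquad\Delta(X+\tau U)\ge0,\qquad
\Delta(X+\tau+aU)\ge0\quad(a\le1).
\label{e:easy}
\end{equation}
By~\eqref{e:L} and Lemma~\ref{l:dec}, it remains to show for $a>1$ that
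\[
J:=a\,\Delta(X+\tau+aU)+(1-e^{-\lambda a})\,\tau\,\Delta(X+\tau U)\ge0 .
\]
If $\E[(X+\tau+aU)^2]\ge b^2$, both terms are nonnegative. Otherwise, put
$y=\tau+\mu$. From $a>1$ and $\Var X\ge\mu^2$ we get
\begin{equation}
b^2\ge y^2+y+\tfrac13+\mu^2 .
\label{e:case}
\end{equation}
The appendix shows that~\eqref{e:case} implies
\begin{equation}
y^3\le e^{\lambda}\tau^3+3\Var X+3b^2\,\Pi(1).
\label{e:key}
\end{equation}

Merging the intervals $[0,\tau]$ and $[\tau,\tau+a]$, we can write
\[
J=e^{-\lambda a}\,a\,\Delta(X+\tau+aU)
+(1-e^{-\lambda a})(\tau+a)\,\Delta\big(X+(\tau+a)U\big).
\]
Put $z=\tau+a+\mu$. By~\eqref{e:tail}, \eqref{e:cubic} and~\eqref{e:key},
\begin{align*}
3a\,\Delta(X+\tau+aU)&=z^3-y^3+3a\Var X-3b^2\big(z-w-\Pi(1)\big)\\
&\ge\tau^3-y^3+3\Var X+3b^2\Pi(1)\ \ge\ (1-e^\lambda)\,\tau^3 .
\end{align*}
Next, \eqref{e:case} gives $\mu\le b\le3w/2$, so that
$\mu^3\le3(\tau+a)\Var X$. Therefore
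\[
3(\tau+a)\,\Delta\big(X+(\tau+a)U\big)
=z^3-\mu^3+3(\tau+a)\Var X-3b^2\big(z-w-\Pi(w)\big)\ge\tau^3 .
\]
The two estimates give $3J\ge(1-e^{-\lambda(a-1)})\,\tau^3\ge0$.
\end{IEEEproof}

\subsection{The Case without Warm-Up}

For $m>0$ let $k(m)=1-m+me^{-1/m}$, which is positive, and define
\begin{equation}
\kappa=\sup_{m>0}\ \frac{2}{\big(\sqrt{k(m)}+\sqrt{k(m)+2m}\big)^2}.
\label{e:kappa}
\end{equation}
Letting $m\to0$ shows that $\kappa\ge1/2$. Numerically, $\kappa\approx0.5061$,
with the maximum near $m=0.3$.

\begin{theorem}
\label{t:three}
Let $T_w=0$. For every $w>0$ and every real $p\ge2$,
\[
\P(W>w)\le\kappa\,\frac{\E[W]}{w},\qquad
\P(W>w)\le\Big(\frac p{p+1}\Big)^p\,\frac{\E[W^p]}{w^p}.
\]
\end{theorem}

\begin{IEEEproof}
Take $w=1$ and put $c_p=(p/(p+1))^p$. Maximizing $(z-1)/z^{p+1}$ gives
\begin{equation}
z-1\le c_p\,z^{p+1}/(p+1),\qquad z\ge0,\ p\ge1 ,
\label{e:unif}
\end{equation}
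which is~\eqref{e:gauss} for uniform laws. By Lemma~\ref{l:dec}, it suffices to
treat $Z=X+aU$ with $a\ge0$. For $a\le1$, both inequalities follow from
Lemma~\ref{l:short} and~\eqref{e:unif}, since $c_1=1/2\le\kappa$.

Let $a>1$. By~\eqref{e:tail} and~\eqref{e:nwu}, $\P(Z>1)\le1-k(\mu)/a$. Write
$k=k(\mu)$ and $t=a-k>0$. Then
\begin{equation}
\frac{1-k/a}{\mu+a/2}=\frac{2}{t+2k+2\mu+k(k+2\mu)/t}
\le\frac2{\big(\sqrt k+\sqrt{k+2\mu}\big)^2},
\label{e:ratio}
\end{equation}
with equality at $t=\sqrt{k(k+2\mu)}$. This proves the first inequality.

Now let $p\ge2$. If $\mu\ge a$, then $\E[Z]\ge3/2$, and
$c_p\E[Z^p]\ge c_p(3/2)^p\ge1$. Suppose $\mu<a$. For $s\ge0$, Jensen's
inequality and~\eqref{e:PK} give
\[
\E[(X+s)^p]\ge\big((\mu+s)^2+\mu^2\big)^{p/2}\ge(\mu+s)^p+\mu^p .
\]
Integrating over $s\in[0,a]$ and using $a\mu^p\ge\mu^{p+1}$, we obtain
$a\,\E[Z^p]\ge(a+\mu)^{p+1}/(p+1)$. On the other hand,
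$a\,\P(Z>1)\le a+\mu-1$ by~\eqref{e:tail}. We conclude by~\eqref{e:unif} with
$z=a+\mu$.
\end{IEEEproof}

\section{Application to Power Saving}
\label{s:app}

The bounds of Sect.~\ref{s:ana} apply to the four scenarios of~\cite{Azad}, in
which the sleep windows are deterministic or exponential, and growing or not. We
now show that they cannot be improved. Deterministic windows of constant size,
as in the type~II power saving class, are enough for this. When $V_i=a$ for all
$i$, the measure $\nu$ is a mass $L/(1-e^{-\lambda a})$ at $a$.

\subsection{Light Traffic}

\begin{theorem}
\label{t:light}
Fix $w>T_w\ge0$ and a bounded service time, and consider the systems with
constant vacations.
\begin{enumerate}
\item For every $m\in(0,w-T_w]$, the supremum of $\P(W>w)$ subject to $\E[W]=m$
is $m/b_1$.
\item The supremum of $\P(W>w)/\E[W^2]$ is $1/b_2^2$.
\item If $T_w=0$ and $p\ge2$, the supremum of $w^p\,\P(W>w)/\E[W^p]$ is
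$(p/(p+1))^p$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The upper bounds are Theorems~\ref{t:one}--\ref{t:three}. For the lower bounds,
fix $z>w$, take $a=z-\tau$, and set $T_t=\lambda^{-1}\log(1/L)$ with
$L\in[0,1]$. The three weights in~\eqref{e:Y} are proportional to
\[
1-L,\qquad \lambda L\tau,\qquad L\,\frac{\lambda a}{1-e^{-\lambda a}} .
\]
As $\lambda\to0$, all moments of $X$ tend to zero. Hence, uniformly in $L$,
\[
\P(W>w)\to L\,\frac{z-w}{z-\tau},\qquad
\E[W^p]\to L\,\frac{z^{p+1}-\tau^{p+1}}{(p+1)(z-\tau)} .
\]
For part 2, take $L=1$ and $z=b_2$, where~\eqref{e:cubic} is an equality. For
part 3, take $L=1$ and $z=(p+1)w/p$.

For part 1, take $z=b_1$. The mean $\E[W]$ is continuous in $L$. At $L=0$ it
equals $\mu$, which is below $m$ for small $\lambda$. At $L=1$ it exceeds $m$
for small $\lambda$: it equals $\mu+w$ if $\tau=0$, and it tends to
$(b_1+\tau)/2\ge w>m$ if $\tau>0$. So we can choose $L$ with $\E[W]=m$, and this
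$L$ tends to $2m/(b_1+\tau)$. Since $b_1^2-\tau^2=2b_1(b_1-w)$, we get
$\P(W>w)\to m/b_1$.
\end{IEEEproof}

\subsection{Heavy Traffic}

For $T_w=0$, Theorem~\ref{t:one} says that $\P(W>w)\le M_1/2$ whenever
$M_1\le1$. The threshold $M_1=1$ is exact.

\begin{theorem}
\label{t:heavy}
Consider the systems with $T_w=T_t=0$, constant vacations and exponential
service times. The supremum of $\P(W>w)/M_1$ over these systems is $\kappa$. For
every $m\in(1,6/5]$, one of them has $M_1=m$ and $\P(W>w)>M_1/2$. In particular,
$\kappa>1/2$.
\end{theorem}

\begin{IEEEproof}
Take $w=1$. Here $W=X+aU$ and $\Pi(1)=\mu e^{-\rho/\mu}$. Let $\rho\to1$, and
scale the service times so that $\mu$ keeps a prescribed value. Then
$\E[W]=\mu+a/2$ is fixed, and~\eqref{e:tail} gives
\[
\P(W>1)\ge\frac{\mu+a-1-\Pi(1)}a\ \longrightarrow\ 1-\frac{k(\mu)}a .
\]
The first claim follows from the equality case of~\eqref{e:ratio} and
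Theorem~\ref{t:three}. For the second, take $\mu=2(m-1)\le2/5$ and $a=2-\mu$.
Then $\E[W]=m$ and
\[
1-\frac{k(\mu)}a-\frac m2=\frac{\mu^2}{a}\Big(\frac14-\frac{e^{-1/\mu}}{\mu}\Big).
\]
This is positive, because $e^{-1/\mu}/\mu$ increases on $(0,1)$ and
$\tfrac52e^{-5/2}<\tfrac14$.
\end{IEEEproof}

\section{Results and Discussion}
\label{s:res}

Table~\ref{t:factors} lists the best factors by which the bounds
in~\eqref{e:markov} can be multiplied. They stay close to $1/2$ and $4/9$ until
the warm-up takes a large part of the deadline.

\begin{table}[h]
\centering
\caption{Best factors in front of $M_1$ and $M_2$}
\label{t:factors}
\begin{tabular}{|l||ccccc|}
\hline
$T_w/w$ & $0$ & $0.1$ & $1/3$ & $0.5$ & $0.9$\\
\hline
$w/b_1$ \ (for $w\ge\E[W]+T_w$) & $1/2$ & 0.501 & 0.515 & 0.536 & 0.696\\
$w^2/b_2^2$ & $4/9$ & 0.445 & 0.449 & 0.462 & 0.614\\
\hline
\end{tabular}
\end{table}

The optimization programs of~\cite{Azad} constrain a mean delay.
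Theorems~\ref{t:one} and~\ref{t:light} translate a deadline requirement into such
a constraint. If $\varepsilon b_1<w-T_w$, then $\E[W]\le\varepsilon b_1$
guarantees $\P(W>w)\le\varepsilon$, and no larger budget does so for all systems.
For example, with $T_w=1$, $w=50$ and $\varepsilon=0.05$, the admissible mean
waiting time grows from $2.5$ to $4.9995$.

The gain relies on Poisson arrivals. Take a queue without vacations, with
interarrival times equal to $2$, and with service times equal to $3$ with
probability $q<1/2$ and to $1$ otherwise. Its waiting time is geometric on the
nonnegative integers with ratio $q/(1-q)$. Both bounds in~\eqref{e:markov} are
then asymptotically exact as $q\to0$ and $w\uparrow1$.

\section{Conclusion and Perspectives}
\label{s:conc}

For the $M/G/1$ queue with trigger time, inhomogeneous vacations and warm-up, we
have found the best constant in the second moment bound on the excess waiting
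time for all $w>T_w$. We have also found the exact worst case given the mean
when $w\ge\E[W]+T_w$. No sequence of sleep windows is worse than a constant one
in either respect. Three questions are not settled here.

\paragraph{Short deadlines}
For $w<\E[W]+T_w$, we do not know the exact worst case as a function of the
mean. Theorems~\ref{t:three} and~\ref{t:heavy} give the best linear bound only
when $T_w=0$.

\paragraph{Other moments}
It is natural to ask whether light traffic remains extremal for $p>2$ when
$T_w>0$, and for which $p\in(1,2)$ inequality~\eqref{e:gauss} holds for $W$ when
$T_w=0$.

\paragraph{Joint information}
Knowing $\E[W]$ and $\E[W^2]$ together, or knowing the load, may allow smaller
bounds.

\begin{thebibliography}{99}
\bibitem{AAA} S.~Alouf, E.~Altman, and A.~P. Azad, ``Analysis of an M/G/1 queue
with repeated inhomogeneous vacations with application to IEEE 802.16e power
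saving mechanism,'' in \emph{Proc. QEST}, 2008.
\bibitem{Azad} A.~P. Azad, ``Sleep mode analysis via workload decomposition,''
arXiv:1106.1919, 2011.
\bibitem{FC} S.~W. Fuhrmann and R.~B. Cooper, ``Stochastic decompositions in the
M/G/1 queue with generalized vacations,'' \emph{Oper. Res.}, vol.~33, 1985.
\bibitem{Kingman} J.~F.~C. Kingman, ``A martingale inequality in the theory of
queues,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~60, 1964.
\bibitem{Ross} S.~M. Ross, ``Bounds on the delay distribution in GI/G/1
queues,'' \emph{J. Appl. Probab.}, vol.~11, 1974.
\bibitem{CMR} F.~Ciucu, S.~Mehri, and A.~Rizk, ``On ultra-sharp queueing
bounds,'' in \emph{Proc. IEEE INFOCOM}, 2024.
\bibitem{BGT} P.~Brockett, M.~Goovaerts, and G.~Taylor, ``The Schmitter
problem,'' \emph{ASTIN Bull.}, vol.~21, 1991.
\bibitem{Kaas} R.~Kaas, ``The Schmitter problem and a related problem: a partial
solution,'' \emph{ASTIN Bull.}, vol.~21, 1991.
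\bibitem{Hurlimann} W.~H\"urlimann, ``Improved analytical bounds for some risk
quantities,'' \emph{ASTIN Bull.}, vol.~26, 1996.
\bibitem{Kollerstrom} J.~K\"ollerstr\"om, ``Stochastic bounds for the
single-server queue,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~80, 1976.
\bibitem{Brown} M.~Brown, ``Error bounds for exponential approximations of
geometric convolutions,'' \emph{Ann. Probab.}, vol.~18, 1990.
\bibitem{DJ} S.~Dharmadhikari and K.~Joag-Dev, \emph{Unimodality, Convexity, and
Applications}. Academic Press, 1988.
\bibitem{GZ} B.~Grechuk and M.~Zabarankin, ``Sharp Chebyshev inequalities for
log-concave densities and distribution functions,'' arXiv:2612.03524, 2026.
\bibitem{BG} O.~J. Boxma and W.~P. Groenendijk, ``Pseudo-conservation laws in
cyclic-service systems,'' \emph{J. Appl. Probab.}, vol.~24, 1987.
\bibitem{Wolff} R.~W. Wolff, ``Poisson arrivals see time averages,''
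\emph{Oper. Res.}, vol.~30, 1982.
\bibitem{Asmussen} S.~Asmussen, \emph{Applied Probability and Queues}, 2nd~ed.
Springer, 2003.
\bibitem{Takacs} L.~Tak\'acs, \emph{Combinatorial Methods in the Theory of
Stochastic Processes}. Wiley, 1967.
\end{thebibliography}

\appendix[Computation for the Second Moment Bound]

We prove that~\eqref{e:case} implies~\eqref{e:key}. Recall that $w=\tau+1$,
$b=b_2$ and $y=\tau+\mu$.

\emph{Step 1: a lower bound on $b$.}
We claim that
\begin{equation}
b^2\ge y^2+\tfrac32y+\tfrac13 .
\label{e:blow}
\end{equation}
This is clear if $b\ge y+3/4$. Otherwise, $\delta=b-\tau$ satisfies
$1<\delta<\mu+3/4$. In terms of $\delta$, the cubic equation in~\eqref{e:b}
reads $\delta^2=b+\delta^3/(3b)$. Thus $\delta^2\ge b$, and hence
$\delta^2\ge b+\delta/3$. It follows that
\[
y=b-\delta+\mu\le\delta\big(\delta-\tfrac43\big)+\mu
\le\big(\mu+\tfrac34\big)\big(\mu-\tfrac7{12}\big)+\mu
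=\mu^2+\tfrac76\mu-\tfrac7{16}\le2\mu^2 .
\]
So $\mu^2\ge y/2$, and~\eqref{e:case} gives~\eqref{e:blow}.

\emph{Step 2: estimates for the queue.}
Put
\[
s=\E[\sigma^2]^{1/2},\qquad t=s+\tfrac32\mu,\qquad R=s(s+2\mu)+\mu .
\]
By~\eqref{e:PK}, $\lambda/(1-\rho)=2\mu/s^2$. Since $\E[\sigma]\le s$ and
$\E[\sigma^3]\ge s^3$, we obtain
\[
\rho\le\frac{2\mu}{s+2\mu},\qquad
\lambda\ge\frac{2\mu}{s(s+2\mu)},\qquad
3\Var X\ge3\mu^2+2\mu s=2\mu t .
\]
Lemma~\ref{l:convex} gives
$g(1)\ge g(0)+g'(0)=\sqrt\mu\,(1-\rho/(2\mu))\ge\sqrt\mu\,(1-1/t)$. Hence
\[
\Pi(1)\ge\mu\,\big((1-1/t)^+\big)^2 .
\]
Moreover, $e^{\lambda/2}\ge1+\lambda/2\ge R/(R-\mu)$. The inequality of
arithmetic and geometric means gives $A^3/Q^2\ge3r^2A-2r^3Q$ for $A,r\ge0$ and
$Q>0$. With $A=y-\mu$, $Q=R-\mu$ and $r=y/R$, it yields
\[
e^\lambda\tau^3\ge R^2\,\frac{(y-\mu)^3}{(R-\mu)^2}
\ge y^3-\mu\Big(3y^2-\frac{2y^3}R\Big).
\]
Substituting these estimates in~\eqref{e:key} and dividing by $\mu$, we see that
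it suffices to prove
\begin{equation}
3y^2-\frac{2y^3}R\le2t+3b^2\big((1-1/t)^+\big)^2 .
\label{e:last}
\end{equation}

\emph{Step 3: proof of~\eqref{e:last}.}
Expanding $t^2$ shows that $R\le t^2+\mu(1-t)$. If $t\le1$, then $R\le t$,
because $\mu\le t$. The left side of~\eqref{e:last} is largest at $y=R$, where
it equals $R^2\le t$. So~\eqref{e:last} holds.

If $t=1+\epsilon>1$, then $R\le t^2$, and it suffices to show that
$2y^3+2t^3+3b^2\epsilon^2-3y^2t^2\ge0$. By~\eqref{e:blow} and
$2t^3\ge2+6\epsilon+6\epsilon^2$, this expression is at least
\[
(2y^3-3y^2+2)+6(1-y^2)\,\epsilon+\big(\tfrac92y+7\big)\,\epsilon^2 .
\]
This quadratic in $\epsilon$ has a positive leading coefficient. Its
discriminant is negative, since
\[
(2y^3-3y^2+2)\big(\tfrac92y+7\big)-9(1-y^2)^2
=\tfrac12\,y\,\big((y-3)^2+9\big)+5>0 .
\]
It is therefore positive, which proves~\eqref{e:last} and hence~\eqref{e:key}.

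\end{document}
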